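# The worst case of the extended supporting hyperplane algorithm on nonsmooth pure integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended supporting hyperplane (ESH) algorithm is known to terminate, for any positive tolerance, on problems with nonsmooth $f^\circ$-pseudoconvex constraints. We determine how many cuts it can need when the objective is linear, the constraints are 1-Lipschitz, and all $n\ge2$ variables are integers in $[-R,R]$. The dimension is fixed, and the worst case includes the choice of the points returned by the MILP solver. For large $R$, a tolerance $\varepsilon\le1$ and a central inner point, the exact order is

$$\min\Big\{(R/\varepsilon)^{\frac{n-1}2},\ R^{\frac{n(n-1)}{n+1}}\,\ell^{\frac n{2n+2}},\ R^{n-1}\Big\},\qquad \ell=\log_2\big(2+R^{-\frac{n-1}{n+1}}/\varepsilon\big).$$

The lower bound holds for every fixed inner point and every subgradient rule. It uses ties between MILP optima or a solver that stops at its first feasible point. For the extended cutting plane method with convex constraints, the last two terms become $R^{n(n-1)/(n+1)}\ell$ and $R^n$. The upper bounds rest on an extension of Andrews' theorem on lattice polytopes.

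**Keywords:** ESH; Integer programming; Nonsmooth optimization; Lower bounds; Lattice polytopes

## 1 Introduction

The ESH algorithm [14] carries Veinott's method [17] over to mixed-integer nonlinear programming. Each iteration solves a mixed-integer linear (MILP) relaxation, searches along the segment from its solution to an inner point, and adds a supporting hyperplane. Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa [7] showed that the method remains valid for $f^\circ$-pseudoconvex constraints and Clarke subgradients. They proved finite termination but gave no bound on the number of iterations. They studied this number experimentally, varying the inner point, the subgradient and the "MIP solution limit", which stops the MILP solver early.

We determine how far their termination theorem can be sharpened for pure integer problems with a linear objective in fixed dimension. The box $[-R,R]^n$ contains about $(2R)^n$ integer points. We show that from any feasible inner point ESH visits only $O(R^{n(n-1)/(n+1)}\log(2R/\varepsilon))$ of them. For a central inner point, such as a centroid, we obtain the order given in the abstract, and we construct a convex piecewise linear problem on which no fixed inner point and no subgradient rule improves that order.

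The authors of [7] expected ESH to need fewer MILP problems than the extended cutting plane (ECP) method [12, 18], and their experiments went both ways. For convex constraints our results separate the two worst cases. With two variables and $\varepsilon=1/R$, for example, the orders are $R^{2/3}(\log R)^{1/3}$ for ESH with a central inner point and $R^{2/3}\log R$ for ECP. With $\varepsilon=0$ they are $R^{n-1}$ and $R^n$ for every $n\ge2$.

The upper bounds hold whichever feasible points the MILP solver returns. In the lower bounds these points are chosen unfavourably. Exact MILP solves allow this when the objective is constant. For any objective it is allowed by the solution limit 1, which was the fastest setting for ESH on the hardest problem in [7]. Some dependence on the solver is unavoidable, since a solver returning integer centerpoints [4] would finish a feasibility problem in $O(\log R)$ iterations.

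The earlier lower bounds known to us concern other regimes. Nemirovski's example for Kelley's method [10, Chapter XV] has continuous variables, and the bound $2^n$ of Hijazi, Bonami and Ouorou [9] concerns binary variables. Our exponent $n(n-1)/(n+1)$ comes from the geometry of numbers. Following Jarník's work in the plane [11], Andrews [1] proved that a lattice polytope of volume $V>0$ has $O(V^{(n-1)/(n+1)})$ vertices. The integer hull of a ball attains this order [3], which already suggests a lower bound without the logarithm. The iterates need not be in convex position, however. This is why the logarithm appears and why Andrews' theorem must be extended. We also use the observation of Serrano, Schwarz and Gleixner [16] that ESH is Kelley's method applied to a gauge function.

Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 contains the examples and the comparison with ECP.

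## 2 Preliminaries

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the dimension, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\theta_d=(d-1)/(d+1)$.

**DEFINITION 2.1.** A locally Lipschitz function $f$ with Clarke directional derivative $f^\circ$ is *$f^\circ$-pseudoconvex* if $f(x)<f(y)$ implies $f^\circ(y;x-y)<0$.

Convex functions belong to this class. We need one property of the Clarke subdifferential $\partial f$.

**THEOREM 2.2** ([7, Theorems 2.2 and 2.4]). *Let $f$ be $f^\circ$-pseudoconvex and $\xi\in\partial f(y)$. If $f(x)\le f(y)$, then $\xi^T(x-y)\le0$. If $f(x)<f(y)$, then $\xi^T(x-y)<0$.*

A *lattice polytope* $P$ is the convex hull of finitely many points of a lattice. If $\dim P=d$, its *normalized volume* $V(P)$ is $d!\operatorname{vol}_d(P)$ divided by the determinant of the lattice in its affine hull. This is a positive integer, equal to 1 for a point. It is unchanged when an affine bijection is applied to both $P$ and the lattice.

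**THEOREM 2.3.** *Let $P$ be a lattice polytope of dimension $d$.*

*(i) If $P'\subset P$ is a lattice polytope of any dimension, then $V(P')\le V(P)$.*

*(ii) $P$ contains at most $V(P)+d$ lattice points.*

*(iii) Suppose that $P\subset\mathbb R^d$ lies in a ball of radius $\rho$ and that the lattice has determinant 1. For each facet $G$, let $a_G$ be its primitive outer normal in the dual lattice. Then $\sum_GV(G)\|a_G\|\lesssim\rho^{d-1}$.*

*Proof.* These facts are classical. For (i), add vertices of $P$ to $P'$ one at a time, raising the dimension each time. Each step forms a pyramid of integer height and does not decrease $V$. Part (ii) is Blichfeldt's inequality, obtained by inserting the lattice points one by one into a triangulation. In (iii), the lattice in the hyperplane of $G$ has determinant $\|a_G\|$, so the sum is $(d-1)!$ times the surface area of $P$. □

We also use John's ellipsoid theorem and Minkowski's theorem that the product of the successive minima of a lattice has the order of its determinant; see [8]. The next lemma shows that few interior lattice points lie close to the boundary.

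**LEMMA 2.4.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional lattice polytope for a lattice of determinant 1. Let $p\in\mathbb R^d$ and $\delta>0$. The number of lattice points $z\in\operatorname{int}P$ with $p+(1+\delta)(z-p)\notin P$ is $\lesssim\delta\operatorname{vol}\operatorname{conv}(P\cup\{p\})$.*

*Proof.* The ray from $p$ through such a point $z$ leaves $P$ through a facet $G$ that has $p$ strictly on its inner side. Then $z$ belongs to the convex set

$$Z_G=\{p+t(x-p)\mid x\in G,\ (1+\delta)^{-1}\le t\le1\}.$$

Suppose that $Z_G\setminus G$ contains $m\ge1$ lattice points. Together with the at least $d$ vertices of $G$, they span a $d$-dimensional lattice polytope in $Z_G$. Theorem 2.3 (ii) gives

$$m\le d!\operatorname{vol}Z_G\le d!\,d\,\delta\operatorname{vol}\operatorname{conv}(G\cup\{p\}).$$

The pyramids $\operatorname{conv}(G\cup\{p\})$ over these facets have disjoint interiors, and summation proves the claim. □

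The following argument compares surface area with the lengths of facet normals, as do the proofs of Andrews' theorem in [1, 13].

**LEMMA 2.5.** *The facets $G$ of a lattice polytope $P$ of dimension $d\ge1$ satisfy $\sum_GV(G)^{\theta_d}\lesssim V(P)^{\theta_d}$.*

*Proof.* We use induction, the case $d=1$ being trivial. Let $d\ge2$ and $V=V(P)$. By John's theorem we may assume that the lattice has determinant 1 and that $P$ lies in a ball of radius $\lesssim V^{1/d}$. Let $t_0$ be the largest successive minimum of the dual lattice. By Theorem 2.3 (ii), for $t\ge t_0$ there are $\lesssim t^d$ dual vectors of length at most $t$.

List the facets with $\|a_G\|\ge t_0$ as $G_1,\dots,G_m$, by increasing length of the normal. Then $\|a_{G_i}\|\gtrsim i^{1/d}$, so Theorem 2.3 (iii) gives

$$\sum_{i=1}^mV(G_i)\,i^{1/d}\lesssim V^{(d-1)/d}.$$

Since $V(G_i)\ge1$, it follows that $m\lesssim V^{\theta_d}$. By Hölder's inequality,

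$$\sum_{i=1}^mV(G_i)^{\theta_d}\le\Big(\sum_{i=1}^mV(G_i)\,i^{\frac1d}\Big)^{\theta_d}\Big(\sum_{i=1}^mi^{-\frac{d-1}{2d}}\Big)^{\frac2{d+1}}\lesssim V^{\theta_d\frac{d-1}d}m^{\frac1d}\lesssim V^{\theta_d}.$$

The normals of the remaining facets span a proper subspace. These facets are therefore parallel to one primitive lattice vector. Take it as the last vector of a lattice basis, use coordinates in this basis, and let $\pi$ delete the last coordinate. The remaining facets project onto distinct facets of $\pi P$.

Let $\tau$ be the greatest length of a vertical chord of $P$. Then $V(G)\le(d-1)\tau V(\pi G)$ for each remaining facet. The chord length is concave on $\pi P$, so $V\ge\tau V(\pi P)$. Using Theorem 2.3 (i) and the induction hypothesis, we obtain for these facets

$$\sum V(G)^{\theta_d}\lesssim\tau^{\theta_d}V(\pi P)^{\theta_d-\theta_{d-1}}\sum V(\pi G)^{\theta_{d-1}}\lesssim\big(\tau V(\pi P)\big)^{\theta_d}\le V^{\theta_d}.\qquad\square$$

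## 3 The ESH algorithm

We first express a run of the algorithm by a few inequalities. We then bound the number of lattice points that can satisfy them, and finally apply the bound to ESH.

### 3.1 Runs and cutting sequences

Let $n\ge2$, $R\ge1$ and $Q=[-R,R]^n$. We study the problem

$$\min\ c^Tx\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,M),\quad x\in L\cap\mathbb Z^n,\tag{P}$$

where $L\subset Q$ is a polytope and the functions $g_i:\mathbb R^n\to\mathbb R$ are $f^\circ$-pseudoconvex. They are scaled so that $F=\max_ig_i$ is 1-Lipschitz on a neighbourhood of $Q$. The tolerance is $\varepsilon\in[0,1]$. An *inner point* is any $p\in Q$ with $F(p)<\varepsilon/2$, and we assume that one exists.

**Algorithm 3.1** (ESH, as in [7]). Fix an inner point $p$. For $k=1,2,\dots$ do the following.

1. Minimize $c^Tx$ over the points of $L\cap\mathbb Z^n$ that satisfy all earlier cuts. Stop if there are none. Otherwise call the solution $z_k$.
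2. Stop if $F(z_k)\le\varepsilon$. Otherwise find $y_k\in[p,z_k]$ with $F(y_k)=\varepsilon/2$.
3. Choose $i$ with $g_i(y_k)=F(y_k)$ and $\xi_k\in\partial g_i(y_k)$. Add the cut $\xi_k^T(x-y_k)\le0$.

A *run of length $N$* consists of $N$ successive iterations that produce cuts, where $z_k$ may be any feasible point of the MILP in step 1. This covers every solution limit and every rule for breaking ties. If $c=0$, every run is consistent with solving all MILP problems to optimality.

Put $D=\{x\in Q\mid F(x)\le\varepsilon/2\}$, which is a convex body.

**DEFINITION 3.1.** Let $0<\sigma\le1$. An inner point $p$ is *$\sigma$-central* if $p-\sigma(x-p)\in D$ for all $x\in D$.

By Theorem 2.2, a point with $F=\varepsilon/2$ cannot be interior to $D$. Hence the centroid of $D$ is an inner point. It is $1/n$-central by a classical property of centroids.

**DEFINITION 3.2.** Points $z_1,\dots,z_N$ and affine functions $h_1,\dots,h_N$ form a *cutting sequence* with *violations* $v_k=h_k(z_k)>0$ if

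$$h_j(z_k)\le v_k\ \text{ for all }j,k,\qquad h_j(z_k)\le0\ \text{ for }j<k.$$

The points of a cutting sequence are distinct, and every subsequence is a cutting sequence. The next lemma is the gauge reformulation of [16] in the form we need.

**LEMMA 3.3.** *The points $z_k$ of a run form a cutting sequence in which $h_k(p)=-1$, $h_k(y_k)=0$, $h_k\le0$ on $D$, and $z_k-p=(1+v_k)(y_k-p)$.*

*Proof.* By Theorem 2.2, the function

$$h_k(x)=\frac{\xi_k^T(x-y_k)}{\xi_k^T(y_k-p)}$$

has a positive denominator and is nonpositive on $D$. Put $v_k=\|z_k-y_k\|/\|y_k-p\|$. Since $h_j$ is affine and $h_j(p)=-1$,

$$1+h_j(z_k)=(1+v_k)\big(1+h_j(y_k)\big).\tag{1}$$

As $y_k\in D$, this gives $h_j(z_k)\le v_k$, with equality for $j=k$. For $j<k$ we have $h_j(z_k)\le0$, because $z_k$ satisfies the earlier cuts. □

### 3.2 An extension of Andrews' theorem

**DEFINITION 3.4.** Points $z_1,\dots,z_N$ form a *peeling sequence* if there are affine functions $f_j$ with

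$$f_j(z_k)\ge0\ \text{ for all }j,k,\qquad f_j(z_j)\le1,\qquad f_j(z_k)\ge4\ \text{ for }j<k.$$

This property also passes to subsequences. The vertices of a polytope form a peeling sequence in any order. So do the points of a cutting sequence with $t<v_j\le4t/3$, by the choice

$$f_j=4-3h_j/t.\tag{2}$$

Our first bound does not involve the lattice. It is Dudley's packing argument [6], in a form close to that used in [2].

**LEMMA 3.5.** *Let $d\ge2$ and $0<w\le\rho$. If a peeling sequence lies in a ball of radius $\rho$ in $\mathbb R^d$ and $\|\nabla f_j\|\le1/w$ for all $j$, then $N\lesssim(\rho/w)^{(d-1)/2}$.*

*Proof.* Scale so that $\rho=1$, and let $K$ be the convex hull of the points. For $j<N$ we have $3\le f_j(z_N)-f_j(z_j)\le2\|\nabla f_j\|$. Thus $w_j=1/\|\nabla f_j\|$ lies in $[w,1)$. The unit vectors $u_j=-w_j\nabla f_j$ satisfy

$$u_j^T(x-z_j)\le w_j\ \ (x\in K),\qquad u_j^T(z_j-z_k)\ge3w_j\ \ (k>j).$$

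Consider the indices with $s\le w_j<2s$, where $s<1$, and put $q_j=z_j+u_j$. For two such indices $j<k$,

$$\|q_j-q_k\|^2\ge4(u_j-u_k)^T(z_j-z_k)\ge4(3s-2s)=4s.$$

Moreover, $1-2s\le\operatorname{dist}(q_j,K)\le1$. The balls $B(q_j,\sqrt s)$ therefore have disjoint interiors and lie in the set where $|\operatorname{dist}(\cdot,K)-1|\le3\sqrt s$. By Steiner's formula this set has volume $\lesssim\sqrt s$, so there are $\lesssim s^{-(d-1)/2}$ such indices. Summing over $s=w,2w,4w,\dots$ completes the proof. □

Applied to the vertices of $P$, the next result is Andrews' theorem.

**THEOREM 3.6.** *Let $d\ge2$. If the convex hull $P$ of a peeling sequence of lattice points has dimension at most $d$, then $N\lesssim V(P)^{\theta_d}$.*

*Proof.* We use induction on $\dim P$, the case of a point being trivial. Write $V=V(P)$.

If $\dim P=1$, identify $P$ with $[0,V]$. When $f_j$ is increasing, $f_j(0)\ge0$ implies $z_k>z_j$ and $z_k\ge4z_j$ for all $k>j$. Hence at most $2+\log_4V$ of the functions are increasing. The same holds for the decreasing ones, and only $f_N$ can be constant. Thus $N\lesssim V^{1/3}=V^{\theta_2}$.

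Since $\theta_d$ increases with $d$, it remains to treat $\dim P=d$. Put $\delta=V^{-2/(d+1)}$. By John's theorem, choose affine coordinates with $B(0,1)\subset P\subset B(0,d)$. We divide the points into three classes.

If $(1+\delta)z_j\in P$, then $B(z_j,\delta/2)\subset P$. As $f_j\ge0$ on $P$ and $f_j(z_j)\le1$, we get $\|\nabla f_j\|\le2/\delta$. By Lemma 3.5 there are $\lesssim\delta^{-(d-1)/2}=V^{\theta_d}$ such points.

The other points in the interior of $P$ number $\lesssim\delta V=V^{\theta_d}$, by Lemma 2.4.

Finally, a facet $G$ contains $\lesssim V(G)^{\theta_d}$ points, by induction and Theorem 2.3 (i). Lemma 2.5 bounds the sum over the facets. □

**COROLLARY 3.7.** *Consider a cutting sequence of length $N$ in $\mathbb R^n$.*

*(i) If it lies in a ball of radius $\rho$, and $\|\nabla h_j\|\le1$ and $v_j>t$ for all $j$, where $0<t\le\rho$, then $N\lesssim(\rho/t)^{(n-1)/2}$.*

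*(ii) If it consists of lattice points of a lattice polytope $P$ of dimension $d\ge1$, and $\max v_j/\min v_j\le2^\lambda$ with $\lambda\ge1$, then $N\lesssim\lambda V(P)^{\theta_d}+\log V(P)$.*

*Proof.* In (i) we have $v_j\le h_j(z_j)-h_j(z_N)\le2\rho$ for $j<N$. Apply Lemma 3.5 to the functions (2) at each level $(4/3)^it<2\rho$, and sum the geometric series. In (ii) with $d\ge2$, split the sequence by (2) into $\lesssim\lambda$ peeling sequences and apply Theorem 3.6.

For $d=1$ we use Radzik's argument for Newton's method [15]. Identify $P$ with $[0,V]$. Consider the indices for which $h_j$ has a negative slope $-s_j$. For two of them with $j<k$,

$$z_k-z_j\ge v_j/s_j,\qquad v_j\ge h_k(z_j)=v_k+s_k(z_k-z_j).$$

Hence $v_k/v_j+s_k/s_j\le1$, and so $v_ks_k\le v_js_j/4$. Since $1\le z_k-z_j\le V$, we also have $s_j\ge v_j/V$ and $s_k\le v_j$. Apart from the first and the last, the products $v_js_j$ therefore lie between $(\min v_j)^2/V$ and $(\max v_j)^2$. There are thus $\lesssim\lambda+\log V$ such indices. Positive slopes are symmetric, and only $h_N$ can be constant. □

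### 3.3 Upper bounds

From now on we use the notation

$$\theta=\frac{n-1}{n+1},\qquad\beta=\frac n{2n+2},\qquad A=R^{n\theta},\qquad\ell=\log_2\big(2+R^{-\theta}/\varepsilon\big),$$

$$\Psi(R,\varepsilon)=\min\big\{(R/\varepsilon)^{(n-1)/2},\ A\ell^\beta,\ R^{n-1}\big\}.$$

Note that $AR^\theta=R^{n-1}$. For $\varepsilon=0$ the first two terms are infinite.

**THEOREM 3.8.** *If $\varepsilon>0$ and $F(p)\le0$, then every run has length $\lesssim A\log(2R/\varepsilon)$.*

*Proof.* By the Lipschitz condition, both $\|z_k-y_k\|$ and $\|y_k-p\|$ lie in $[\varepsilon/2,2\sqrt nR]$. Their ratio is $v_k$. Apply Corollary 3.7 (ii) to $P=\operatorname{conv}(Q\cap\mathbb Z^n)$. □

For a central inner point the power of the logarithm drops. The reason is that all but $O(A)$ iterates then lie on the boundary of a single lattice polytope.

**THEOREM 3.9.** *If $p$ is $\sigma$-central, then every run has length at most $C\,\Psi(R,\varepsilon)$, where $C$ depends only on $n$ and $\sigma$.*

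*Proof.* Here the implied constants may depend on $\sigma$. We first show that

$$\#\{k\mid v_k>t\}\lesssim t^{-(n-1)/2}\qquad(0<t\le1).\tag{3}$$

Move $p$ to the origin. Then $\sigma D\subset D\cap(-D)$. By John's theorem for symmetric bodies, there are linear coordinates in which $B(0,1)\subset D\subset B(0,\sqrt n/\sigma)$. In these coordinates Lemma 3.3 gives $\|\nabla h_k\|\le1$. The points with $t<v_k\le1$ lie in $2D$, and Corollary 3.7 (i) bounds their number. If $v_k>1$ and $j<k$, then (1) gives $h_j(y_k)\le-1/2$, so $\|y_j-y_k\|\ge1/2$. There are $\lesssim1$ such indices $k$. This proves (3), and we return to the original coordinates.

Every violation exceeds $\varepsilon/(4\sqrt nR)$. So (3) gives the first term of $\Psi$.

Put $\delta=R^{-1-\theta}$. By (3), $\lesssim A$ points have $v_k>\delta$. Let $P$ be the convex hull of the other points, if there are any. For each of them, $h_k\le\delta$ on $P$, whereas

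$$h_k\big(p+(1+\delta)(z_k-p)\big)=(1+\delta)(1+v_k)-1>\delta.$$

If $\dim P=n$, Lemma 2.4 shows that $\lesssim\delta R^n=A$ of these points are interior to $P$. If $\dim P<n$, take successive pyramids with apexes in $Q\cap\mathbb Z^n$ until the dimension is $n$, and call the result $P$. All the points then lie on its boundary.

In both cases it remains to count the points with $v_k\le\delta$ on the facets $G$ of an $n$-dimensional lattice polytope $P\subset Q$. By Theorem 2.3, each facet contains at most $nV(G)$ lattice points, and

$$\sum_GV(G)\|a_G\|\lesssim R^{n-1}.\tag{4}$$

Since $\|a_G\|\ge1$ and $A\le R^{n-1}$, this gives the third term of $\Psi$.

For the second term let $\varepsilon>0$ and $T=R^\theta\ell^{-\beta}$. By (4), the facets with $\|a_G\|>T$ contain $\lesssim R^{n-1}/T=A\ell^\beta$ lattice points in total.

The violations under consideration differ by a factor of at most $4\sqrt nR^{-\theta}/\varepsilon$. By Corollary 3.7 (ii), any facet therefore contains $\lesssim\ell V(G)^{(n-2)/n}+\log V(G)$ of our points. By Lemma 2.5 the logarithms sum to $\lesssim A$. Hölder's inequality and (4) give

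$$\sum_{\|a_G\|\le T}V(G)^{\frac{n-2}n}\lesssim R^{\frac{(n-1)(n-2)}n}\Big(\sum_{a\in\mathbb Z^n,\ 0<\|a\|\le T}\|a\|^{-\frac{n-2}2}\Big)^{\frac2n}\lesssim R^{\frac{(n-1)(n-2)}n}T^{\frac{n+2}n}.$$

For $n=2$ this simply counts the normals. By the choice of $T$, the last expression multiplied by $\ell$ equals $A\ell^\beta$. □

## 4 Worst-case examples

We first build a long cutting sequence in a ball of an arbitrary lattice. The example for ESH places one such sequence in each of many lattice hyperplanes that nearly touch a sphere.

### 4.1 Lattice points in a ball

The points are removed along concentric spheres, as in the grid peeling argument of [5]. In addition, we need a margin between each point and the later ones.

**LEMMA 4.1.** *For each $d\ge1$ there is $\kappa\in(0,1]$ with the following property. Let $\Lambda\subset\mathbb R^d$ be a lattice whose nonzero vectors have length at least $s>0$. Let $r\ge s$, $r/2\le r'<r$ and $w=\kappa(rs^d)^{2/(d+1)}$. Then some ball $B(o,r)$ contains a cutting sequence of $\gtrsim(r^d-r'^d)/\det\Lambda$ lattice points such that*

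$$e^{-(r^2-r'^2)/w}\le v_j\le1,\qquad\|\nabla h_j\|\le2r/w,\qquad h_j(z_k)\le\tfrac34v_k\ \ (j\ne k).\tag{5}$$

*Proof.* Call $x\in\mathbb R^d$ *bad* if some nonzero $b\in\Lambda$ satisfies $\|b\|^2/2\le x^Tb<w$, and *good* otherwise. Such a $b$ can be taken primitive, and $\|b\|<\sqrt{2w}$.

On a sphere about the origin of radius at least $r/2$, a given $b$ makes a proportion $\lesssim w/(r\|b\|)$ of the points bad. The sum of $1/\|b\|$ over the relevant primitive vectors is $\lesssim w^{(d-1)/2}/s^d$. For $d=1$ this holds because there are only two primitive vectors. For $d\ge2$ it follows by dyadic summation, since $\lesssim(t/s)^d$ nonzero lattice vectors have length at most $t$. The bad proportion is thus $\lesssim w^{(d+1)/2}/(rs^d)=\kappa^{(d+1)/2}$. We choose $\kappa$ so that this proportion is at most $1/2$.

At least half of the annulus $r'\le\|x\|\le r$ is then good. Averaging over $o$ modulo $\Lambda$ gives a centre for which $\gtrsim(r^d-r'^d)/\det\Lambda$ lattice points $z$ have $z-o$ good and in the annulus. Order these points by nonincreasing distance from $o$. Let $h_j$ be the linearization at $z_j$ of

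$$\psi(x)=\exp\big((\|x-o\|^2-r^2)/w\big).$$

The first two statements in (5) are immediate.

Let $j<k$, $x=z_j-o$ and $b=z_j-z_k$. From $\|x-b\|\le\|x\|$ we get $x^Tb\ge\|b\|^2/2$. Since $x$ is good, $x^Tb\ge w$. Hence

$$h_j(z_k)=v_j(1-2x^Tb/w)<0.$$

For the opposite order put $q=\|b\|^2/w$ and $t=2(x-b)^Tb/w\ge2-2q$. Then

$$h_k(z_j)/v_j=(1+t)e^{-t-q}.$$

If $q\ge1/2$, this is at most $e^{-1/2}$. Otherwise $t\ge1$, and it is at most $2/e$. Both numbers are below $3/4$. □

The whole configuration may be translated by any lattice vector.

### 4.2 A problem that is hard for every inner point

We need many lattice hyperplanes whose lattices are well shaped. For a primitive $a\in\mathbb Z^n$, write $u_a=a/\|a\|$ and $\Lambda_a=\mathbb Z^n\cap a^\perp$. Then $\det\Lambda_a=\|a\|$.

**LEMMA 4.2.** *Let $T\ge1$ and $s=T^{1/(n-1)}$. There is a set $S=-S$ of $\gtrsim T^n$ primitive vectors such that, for each $a\in S$, $\|a\|\asymp T$ and all successive minima of $\Lambda_a$ are $\asymp s$. Moreover, $\|u_a-u_{a'}\|\gtrsim1/(Ts)$ for distinct $a,a'\in S$.*

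*Proof.* The ball $B(0,T)$ contains $\gtrsim T^n$ primitive vectors. Discard those orthogonal to some primitive $b$ with $\|b\|\le\mu s$, where $0<\mu\le1$. For such a $b$, the vectors $b_ie_j-b_je_i$ span $b^\perp$ and have length at most $T$. By Theorem 2.3 (ii), $\Lambda_b$ has $\lesssim T^{n-1}/\|b\|$ points in $B(0,T)$. Summation over $b$ shows that $\lesssim\mu^{n-1}T^n$ vectors are discarded. For a small $\mu=\mu(n)$, at least half remain, and they form $S$.

For $a\in S$ the successive minima of $\Lambda_a$ exceed $\mu s$, and their product is $\asymp\|a\|\le s^{n-1}$. So they are all $\asymp s$, and $\|a\|\asymp T$. If $a'\ne\pm a$, some $b\in\Lambda_a$ with $\|b\|\lesssim s$ is not orthogonal to $a'$. Then

$$1\le|b^Ta'|=\|a'\|\,|b^T(u_{a'}-u_a)|\lesssim Ts\,\|u_{a'}-u_a\|.$$

If $a'=-a$, the distance is 2. □

**THEOREM 4.3.** *Let $R\ge R_0(n)$ and $0\le\varepsilon\le1$. There is a convex, piecewise linear, 1-Lipschitz function $g$ with $g(0)\le-R/5$ that has the following property. For the problem (P) with $L=Q$ and the single constraint $g\le0$, every inner point admits a run of length $\gtrsim\Psi(R,\varepsilon)$. All line searches in this run end at points where $g$ is differentiable.*

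*Proof.* Assume first that $\ell\ge\ell_0$, where $\ell_0=\ell_0(n)$ is large.

*Parameters.* Let $m_0\le m\le R^\theta$, where $m_0=m_0(n)$ is large and $m$ will be chosen below. Apply Lemma 4.2 with $T=R^\theta/m$. Let $\alpha\le1$ be a lower bound for the distances between the vectors $u_a$, with $\alpha\asymp1/(Ts)$. Put $r=R\alpha/64$. Since $Ts^2=T^{1/\theta}$,

$$r/s\asymp TR\alpha^2\asymp m^{1/\theta}.$$

For large $m_0$, the radius $r$ therefore exceeds the successive minima and the covering radius of each $\Lambda_a$, and $1/\|a\|\le R\alpha^2/32$ for all $a\in S$. The numbers $\rho_a=\lfloor R\|a\|/2\rfloor/\|a\|$ then satisfy

$$15R/32\le R/2-R\alpha^2/32\le\rho_a\le R/2.\tag{6}$$

The integer points of the hyperplane $u_a^Tx=\rho_a$ form a translate of $\Lambda_a$. Apply Lemma 4.1 in this hyperplane with $d=n-1$ and $r'=r/2$, using for all $a$ the same lower bound of order $s$ on the lattice vectors. Translate the result so that its centre is within $r$ of $\rho_au_a$. We obtain a cutting sequence $(z_{a,j},h_{a,j})$ of $\gtrsim r^{n-1}/T$ integer points in $B(\rho_au_a,2r)\subset Q$. Extend each $h_{a,j}$ to $\mathbb R^n$ so that it is constant along $a$.

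The number $w$ is the same for all $a$. Using $s\le R^{1/(n+1)}$, we have

$$w\le r^2,\qquad w\asymp(R/s)^{2/n}\ge R^{1-\theta},\qquad r^2/w\asymp(r/s)^{2(n-1)/n}\asymp m^{1/\beta}.\tag{7}$$

*The constraint.* Put $\eta=w/(2\sqrt nR)$ and define

$$\varphi_{a,j}(x)=u_a^Tx-\rho_a+\eta h_{a,j}(x),\qquad g=\tfrac12\max_{a,j}\varphi_{a,j}.$$

By (5) and $w\le r^2$, we have $\eta\|\nabla h_{a,j}\|\le\alpha/(64\sqrt n)$ and

$$|\eta h_{a,j}(x)|\le\frac\alpha{64\sqrt n}\big(r+\|x-z_{a,j}\|\big).\tag{8}$$

On $Q$ the right side is at most $R/32$. Thus $g$ is 1-Lipschitz, and (6) gives $g(0)\le-R/5$.

We claim that different hyperplanes do not interact:

$$\varphi_{a,j}(z_{a',k})<0\qquad\text{for }a\ne a'.\tag{9}$$

Let $\chi=\|u_a-u_{a'}\|\ge\alpha$. Write $z_{a',k}=\rho_{a'}u_{a'}+e$, where $e\perp u_{a'}$ and $\|e\|\le R\alpha/32$. By (6),

$$u_a^Tz_{a',k}-\rho_a=\rho_{a'}-\rho_a-\tfrac12\rho_{a'}\chi^2+(u_a-u_{a'})^Te\le\Big(\frac1{32}-\frac{15}{64}+\frac1{32}\Big)R\chi^2<-\frac{R\chi^2}8.$$

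Also $r+\|z_{a',k}-z_{a,j}\|\le5r+R\chi/2+R\alpha^2/32\le R\chi$. So the term (8) is at most $R\chi^2/64$, and (9) follows.

By (5) and (7) there is $C=C(n)$ such that

$$g(z_{a,k})\ge\tfrac12\eta\,e^{-r^2/w}>R^{-\theta}\exp(-Cm^{1/\beta}).$$

For $\ell\ge2$ we have $\varepsilon\le R^{-\theta}2^{-\ell/2}$. Choose $m=\min\{c_1\ell^\beta,R^\theta\}$ with a small $c_1=c_1(n)>0$. Then $g(z_{a,k})>\varepsilon$ for all $a$ and $k$. The requirement $m\ge m_0$ holds when $\ell_0$ and $R$ are large.

*The run.* Let $p$ be any inner point. Since $S=-S$, at least half of the vectors $a\in S$ satisfy $u_a^Tp\le0$. Take these vectors in any order. For each of them, let the solver return $z_{a,1},z_{a,2},\dots$ in turn.

Consider the line search from $p$ to $z=z_{a,k}$. It ends when the first of the functions $\varphi$ reaches the value $\varepsilon$. All of them are below $\varepsilon$ at $p$. A function with $\varphi(z)>\varepsilon$ reaches this value at $p+\tau(z-p)$, where

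$$\frac{1-\tau}\tau=\frac{\varphi(z)-\varepsilon}{\varepsilon-\varphi(p)}.$$

The first to do so has the largest quotient. By (9), only the functions $\varphi_{a,j}$ with the same $a$ compete. By (5), the numerator for $j\ne k$ is at most $3/4$ of the numerator for $j=k$. All their denominators are within $R/32$ of $\varepsilon+\rho_a-u_a^Tp\ge15R/32$, so they differ by a factor of at most $8/7$. Since $\frac34\cdot\frac87<1$, only $\varphi_{a,k}$ is active where the search ends.

Thus $g$ is differentiable there, and the cut is $\varphi_{a,k}(x)\le\varepsilon$. All later points satisfy this cut, by Definition 3.2 and (9). We have a run of length

$$\gtrsim T^n\cdot r^{n-1}/T\asymp R^{n-1}/T=Am\asymp\min\{A\ell^\beta,R^{n-1}\}.$$

*Large tolerances.* Suppose now that $\ell<\ell_0$, so that $2^{\ell_0}\varepsilon R^\theta>1$. Put

$$q=\big\lceil(2^{\ell_0}\varepsilon R^\theta)^{1/(1+\theta)}\big\rceil,\qquad R'=R/q,\qquad\varepsilon'=\varepsilon/q.$$

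Then $R'^{-\theta}/\varepsilon'\ge2^{\ell_0}$, and $R'\asymp(R/\varepsilon)^{1/(1+\theta)}$ is large when $R$ is large. Let $g'$ be the function constructed above for $R'$ and $\varepsilon'$, and put $g(x)=q\,g'(x/q)$. Multiplication by the integer $q$ turns a run for $g'$ from $p/q$ into a run for $g$ from $p$. Its length is $\gtrsim R'^{\,n\theta}\asymp(R/\varepsilon)^{(n-1)/2}$. □

Combining this with Theorem 3.9 for the centroid gives the main result.

**COROLLARY 4.4.** *Let $N(\mathrm P,p)$ be the greatest length of a run on (P) from the inner point $p$. For $R\ge R_0(n)$ and $0\le\varepsilon\le1$,*

$$\max_{\mathrm P}\ \min_p\ N(\mathrm P,p)\asymp\Psi(R,\varepsilon),$$

*where the maximum is over the problems of Section 3.1.*

### 4.3 An inner point that is not central

The following example shows that centrality cannot be removed from Theorem 3.9.

Let $Z=Q\cap\mathbb Z^n$. Choose a linear map $\pi:\mathbb R^n\to\mathbb R^2$ and a point $p\in Q$ generically, so that the vectors $\pi(z-p)$, $z\in Z$, are pairwise linearly independent. At least half of them lie in one open half-plane. Order the corresponding points $z_1,\dots,z_N$ by angle.

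There are linear functions $f_j$ with $f_j(z_j-p)>0$ and $f_j(z_k-p)<0$ for $k>j$. Scale them successively so that $\|\nabla f_j\|\le1$ and $f_k(z_j-p)<f_j(z_j-p)$ for $k>j$. Put

$$g(x)=\max_jf_j(x-p)-\eta,$$

and take $\eta,\varepsilon>0$ small enough that $\eta+\varepsilon<\min_jf_j(z_j-p)$. Only $f_j$ is active on the segment $(p,z_j]$. The cut generated from $z_j$ is therefore $f_j(x-p)\le\eta+\varepsilon/2$, and it keeps all later points. So there is a run of length at least $|Z|/2\gtrsim R^n$, although $g(p)<0$.

### 4.4 Comparison to ECP

For convex constraints, the αECP method discussed in [7] can use $\alpha=1$ and becomes ECP. There is no line search. If $F(z_k)>\varepsilon$, it adds the cut $F(z_k)+\xi_k^T(x-z_k)\le0$ with $\xi_k\in\partial F(z_k)$. Runs are defined as before.

**THEOREM 4.5.** *Let $R\ge R_0(n)$ and $0\le\varepsilon\le1$. The greatest length of an ECP run on problems (P) with convex constraints is*

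$$\asymp\min\big\{(R/\varepsilon)^{(n-1)/2},\ A\ell,\ R^n\big\}.$$

*Proof.* The left sides of the cuts form a cutting sequence with $v_k=F(z_k)>\varepsilon$ and gradients of norm at most 1. Corollary 3.7 (i) gives the first term. It also shows that $\lesssim A$ points have $v_k>R^{-\theta}$. By Corollary 3.7 (ii), $\lesssim A\ell$ points remain. The third term holds because the points are distinct.

For the lower bound, apply Lemma 4.1 to $\mathbb Z^n$ with $s=1$ and $r=R/2$, so that $w\asymp R^{1-\theta}$. Take $r'^2=r^2-mw$, where $0<m\le r^2/(2w)$, and move the centre into $[0,1]^n$. The sequence lies in $Q$ and has length

$$\gtrsim r^n-r'^n\ge r^{n-2}mw\asymp Am.$$

Let $L=Q$ and $g=\frac w{2r}\max_jh_j$. For large $R$ we have $g(o)<0$. By (5), $g$ is 1-Lipschitz, the cut at $z_j$ is $h_j\le0$, and $g(z_j)\gtrsim R^{-\theta}e^{-m}$. If $\ell$ exceeds a large constant, the choice $m=\min\{\ell/4,\ r^2/(2w)\}$ makes $g(z_j)>\varepsilon$ for all $j$. This gives a run of length $\gtrsim\min\{A\ell,R^n\}$. For bounded $\ell$, use the scaling at the end of the proof of Theorem 4.3. □

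## 5 Concluding remarks

For pure integer problems with a linear objective in fixed dimension, the termination theorem of [7] can be sharpened to the bound $O(\Psi(R,\varepsilon))$ by using a central inner point. As long as the MILP solver is free to choose among feasible points, no fixed inner point and no subgradient rule gives a better order. For convex constraints, ESH with a central inner point and ECP have the same worst-case order when $\varepsilon\ge R^{-(n-1)/(n+1)}$. For smaller tolerances the ratio of their worst cases grows in favour of ESH, up to order $R$.

The results do not cover continuous variables, including the auxiliary variable used for a nonlinear objective. The lower bounds make no claim about a particular tie-breaking rule or about exactly solved MILP problems with unique optima. For an arbitrary feasible inner point and a tolerance such as $\varepsilon=1/R$, Theorems 3.8 and 4.3 determine the power of $R$, but they leave the power of the logarithm between $n/(2n+2)$ and 1.
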